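\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{The exact price of asymmetry in nonlinear preconditioned\\ primal-dual methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of solving monotone saddle-point problems with a preconditioner that is both nonlinear and asymmetric. Such a preconditioner has no Bregman distance, and the known convergence proofs work in a fixed Hilbert metric, usually through a projection step. We show that no such metric is needed. We assume that the Jacobian of the preconditioner has its numerical range in a sector of half-angle $\beta<\pi/2$, and we measure the problem only against the preconditioner. Replacing the projection by a fractional sum of past residuals gives an explicit method that reaches a small error $\varepsilon$ in $O(\kappa^{\pi/(\pi-2\beta)}\log(1/\varepsilon))$ iterations, where $\kappa$ is the relative condition number. We prove that no deterministic method does better. Without strong monotonicity, the method has the ergodic rate $O(N^{-1+2\beta/\pi}\log N)$.
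\end{abstract}

\section{Introduction}
Consider the saddle-point problem
\begin{equation}\label{eq:sp}
\min_{x}\max_{y}\ \Phi(x,y):=f(x)+\phi(x,y)-g(y),
\end{equation}
where $f,g$ are proper, l.s.c.\ and convex, and $\phi$ is twice continuously differentiable. Its optimality condition is an inclusion $0\in Pu=Au+Bu$, in which $A$ comes from $f,g$ and $B$ comes from $\phi$. Many primal-dual methods, starting with \cite{CP}, are built on a warped resolvent $(M+P)^{-1}M$, whose preconditioner $M$ is fitted to the structure of the problem \cite{HY,BC}.

When $M$ is the gradient of a convex function, its Bregman distance is a Lyapunov function \cite{Eck,LK}. The resulting theory is intrinsic. Smoothness and strong monotonicity are measured relative to the preconditioner, the norm of the space plays no role, and the complexity is linear in the relative condition number \cite{BBT,CST}.

When $M$ is asymmetric, this Lyapunov function is lost and the plain iteration can diverge. B\`ui and Combettes \cite{BC} and Giselsson \cite{Gis} restore convergence by projecting onto a separating halfspace. Zhang, Wang and Zhang \cite{ZWZ}, whose paper is our starting point, apply this correction to \eqref{eq:sp} with $M=C-B$, where $C$ is nonlinear and block lower-triangular. They ask how weak the assumptions on a nonlinear asymmetric preconditioner can be, and they propose to go beyond Lipschitz gradients. Later work uses momentum corrections \cite{MBG,PR} or inexact resolvents \cite{MR}. All the rates in these papers depend on global Lipschitz and monotonicity constants of the preconditioner in a fixed Hilbert metric. Such constants can be arbitrarily bad even when the preconditioner matches the problem well. Closest to our aim, Vyas and Bullins \cite{VB} replace the mirror map of mirror prox by a vector field. Their bounds contain an additional error term that is due to the field not being conservative.

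This leaves a basic question. Is there an intrinsic theory for nonlinear asymmetric preconditioners, and what does the asymmetry cost? We answer both parts. The relevant quantity is the angle $\beta$ of a sector that contains the numerical range of the Jacobian of $C$ at every point.

\textbf{Contributions.}
\begin{itemize}
\item We give an explicit method that never uses the inner product of the space. If $\kappa$ is the condition number of $P$ relative to $C$, its last iterate contracts by the factor $1-c\,\kappa^{-\pi/(\pi-2\beta)}$ per step, in the R-linear sense, where $c>0$ depends only on $\beta$ (Theorem \ref{th:lin}). Neither $C$ nor $B$ has to be Lipschitz continuous.
\item We prove a matching lower bound for all deterministic methods, including those that use projections (Theorem \ref{th:low}). The complexity at high accuracy is therefore $\Theta(\kappa^{\pi/(\pi-2\beta)}\log(1/\varepsilon))$. In particular, every positive angle is polynomially more expensive than the Bregman case.
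\item For merely monotone problems we obtain the ergodic rate $O(N^{-1+2\beta/\pi}\log N)$ (Theorem \ref{th:sub}).
\end{itemize}

The main new tool is Lemma \ref{lem:key}, a discrete inequality for nonlinear sectorial maps that loses nothing in the angle. Several ingredients are classical. The weights of the method are those of fractional convolution quadrature \cite{Lub}, and the link between fractional order and sectors is known for linear systems \cite{Mat}. Testing an iteration against a filtered sequence is the multiplier technique of \cite{ZF,LRP}. Lemma \ref{lem:cont} adapts the comparison of area with the Dirichlet integral \cite{Dou}; see \cite{Kw} for harmonic extensions of nonsymmetric nonlocal operators. The lower bound combines conformal mapping \cite{DTT} with a resisting oracle \cite{Nem}.

\textbf{Organization.}
Section 2 fixes notation and Section 3 describes the preconditioners. Section 4 presents the method, examples and the two key lemmas. Section 5 states the upper and lower bounds. Section 6 relates the method to existing algorithms, and Section 7 concludes. The proofs are in the appendices.

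\section{Preliminaries}
\subsection{The operators}
Let $Z$ be an open convex subset of a real Hilbert space $\cH$. An operator $P:Z\to2^{\cH}$ is monotone if $\ip{v-v'}{u-u'}\ge0$ whenever $v\in Pu$ and $v'\in Pu'$. A power series $m(z)=\sum_{n\ge0}m_nz^n$ acts on sequences by $(m(z)\xi)_l=\sum_nm_n\xi_{l-n}$.

We fix $\beta\in(0,\pi/2)$ and put
$$q=\frac{\beta}{\pi}\in\Big(0,\frac12\Big),\qquad \alpha=1-2q=1-\frac{2\beta}{\pi}.$$
The letter $K$ without indices, and the symbols $\lesssim$, $\asymp$ and $O(\cdot)$, involve only constants that depend on $\beta$.

\subsection{The reformulation of \eqref{eq:sp}}
With $u=(x,y)$ and $Z$ a product set, the optimality condition of \eqref{eq:sp} is
\begin{equation}\label{eq:inc}
0\in Pu:=Au+Bu,\qquad Au=\partial f(x)\times\partial g(y),\qquad Bu=(\nabla_x\phi(u),-\nabla_y\phi(u)).
\end{equation}
Our results hold for every inclusion $0\in Au+Bu$ that satisfies Assumption \ref{as:P} below.

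\section{The class of preconditioners}
\begin{assumption}\label{as:C}
The map $C:Z\to\cH$ is continuously differentiable and \emph{$\beta$-sectorial}. This means that, for all $u\in Z$ and $a,b\in\cH$,
$$\|a\|_u^2:=\ip{C'(u)a}{a}\ge0,\qquad |\ip{C'(u)a}{b}-\ip{C'(u)b}{a}|\le2\tan\beta\,\|a\|_u\|b\|_u .$$
\end{assumption}
Equivalently, the numerical range of the complexification of $C'(u)$ lies in the sector $|\arg z|\le\beta$. For linear maps this is angle-boundedness \cite{BH}. The seminorms $\|\cdot\|_u$ at different points need not be comparable. We measure errors by
$$d(u,u'):=\ip{Cu-Cu'}{u-u'}=\int_0^1\|u-u'\|^2_{u'+t(u-u')}\,dt ,$$
which is the symmetrized Bregman distance when $C$ is a gradient.

\begin{assumption}\label{as:P}
We have $P=A+B$, where $A:Z\to2^{\cH}$ and $B:Z\to\cH$ is continuously differentiable. For some $L>0$, $\mu\ge0$ and a step size $\tau>0$:
\begin{enumerate}
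\item[(i)] $|\ip{B'(u)a}{b}|\le L\|a\|_u\|b\|_u$ for all $u\in Z$ and $a,b\in\cH$;
\item[(ii)] $P-\mu C$ is monotone;
\item[(iii)] $\operatorname{ran}(C+\tau A)=\cH$.
\end{enumerate}
\end{assumption}
Condition (iii) only ensures that the iteration can be carried out. The operator $B$ need not be monotone. For $\mu>0$ we call
$$\kappa:=\max\{1,1/(\tau\mu)\}$$
the \emph{relative condition number}. We will take $\tau L\le\delta$ for a constant $\delta=\delta(\beta)$, and the largest such step gives $\kappa\asymp\max\{1,L/\mu\}$. If $B=0$, then $L$ can be arbitrarily small and every $\tau$ is allowed.

The pointwise assumptions have the following consequence for triangles.
\begin{lemma}\label{lem:three}
Let Assumptions \ref{as:C} and \ref{as:P}(i) hold, and let $F\in\{C,B/L\}$. For all $u_1,u_2,u_3\in Z$,
$$|\ip{Fu_1-Fu_3}{u_2-u_3}|\lesssim d(u_1,u_2)+d(u_2,u_3)+d(u_3,u_1).$$
\end{lemma}

\section{Nonlinear preconditioned primal-dual method}
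\subsection{The fractional correction step}
A correction is necessary for every $\beta>0$. On $\mathbb C=\mathbb R^2$, take $C=1-i\tan\beta$ and $P=i\tan\beta+\mu C$. Then $(C+P)^{-1}C$ has modulus $|C|/|1+\mu C|$, which exceeds one for small $\mu$.

Our correction sums the past residuals with power-law weights. Let $\theta\in(0,\frac12]$ and $\lambda\in[0,\frac14]$, and put
\begin{equation}\label{eq:par}
w_n=\binom{n+\alpha-1}{n},\qquad \eta=1-\lambda,\qquad\rho=\eta^2,\qquad \nu=\frac{(1-\rho)^\alpha}{\theta\,(1-(1-\rho)^\alpha)} .
\end{equation}
Thus $\sum_nw_nz^n=(1-z)^{-\alpha}$. The choice $\lambda=0$ gives $\rho=1$ and $\nu=0$.

\begin{algorithm}[H]
\caption{Nonlinear preconditioned primal-dual with fractional correction}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $u_0\in Z$, and set $r_0=u_0$, $s_1=Cu_0$.
\FOR{$k=1,2,\dots$}
\STATE $r_k\in(C+\tau A)^{-1}(s_k-\tau Br_{k-1})$
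\STATE $v_k=s_k-Cr_k+\tau(Br_k-Br_{k-1})$
\STATE $s_{k+1}=Cu_0-\theta\sum_{j=1}^{k}w_{k+1-j}\,\rho^{k+1-j}\big(v_j-\nu(Cr_j-Cu_0)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By construction $v_k\in\tau Pr_k$. Each iteration evaluates $(C+\tau A)^{-1}$, $C$ and $B$ once. The assumptions and the method are invariant under the change of variables $F\mapsto S^*F(S\,\cdot)$, for any invertible bounded linear $S$.

\subsection{The selection of operators in the preconditioner}
\begin{example}[Block triangular operators]\label{ex:1}
Let $C(x,y)=(\nabla h_1(x),\,Q(x)+\nabla h_2(y))$ with $h_1,h_2$ convex and $C^2$, and $Q$ of class $C^1$. Suppose that
$$\ip{Q'(x)a}{b}^2\le4\sin^2\!\beta\;\ip{\nabla^2h_1(x)a}{a}\,\ip{\nabla^2h_2(y)b}{b}.$$
The complex quadratic form of $C'(u)$ then differs from that of its diagonal part by a relative error of at most $\sin\beta$, so $C$ is $\beta$-sectorial. This is the structure used in \cite{ZWZ}, without its strong monotonicity and Lipschitz requirements. Line 3 splits into a Bregman proximal step in $x$ followed by one in $y$.
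\end{example}

\begin{example}[A preconditioner with no Bregman equivalent]\label{ex:2}
A saddle function can serve as a kernel. For $0<b<1$, the function $\frac12x^2y^b$ on $Z=(0,\infty)^2$ gives
$$C(x,y)=\Big(xy^b,\,-\frac b2x^2y^{b-1}\Big),\qquad \|a\|_u^2=y^ba_1^2+\frac{b(1-b)}2x^2y^{b-2}a_2^2 .$$
This map is $\beta$-sectorial with $\tan^2\beta=2b/(1-b)$, so every angle occurs. It is neither Lipschitz continuous nor strongly monotone. Moreover, there is no $h\in C^2(Z)$ and no constant $k_0$ with $\|a\|_u^2\le\ip{\nabla^2h(u)a}{a}\le k_0\|a\|_u^2$ on $Z$.

To see this, note that the Bregman distance $D_h(r,u)$ would lie between $\Delta$ and $k_0\Delta$, where $\Delta=\int_0^1\ip{C(u+t(r-u))-Cu}{r-u}\,dt$. For $r=(1,y)$ and $u\to0$ along the diagonal, $\Delta$ tends to $\frac{2-b}{4+2b}\,y^b$. Convexity of $D_h(\cdot,u)$ at $y=1/T,\,1,\,T$ would give $1\le k_0(T^{1-b}+T^b)/(T+1)$, which fails for large $T$.
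\end{example}

\subsection{Remarks about parameters}\label{sec:par}
The analysis uses the two power series
$$m_+(z)=(1-z)^{1-q},\qquad m_-(z)=\theta(1-z)^q+(1-\theta)(1-z)^{1-q}.$$
Their quotient $m_-/m_+=1+\theta\sum_{n\ge1}w_nz^n$ generates the weights of Algorithm \ref{alg}. Let $m^\pm_n$ denote their coefficients. Then $m_0^\pm=1$, and the numbers $a_n^\pm:=-m_n^\pm$, $n\ge1$, are positive, decreasing and sum to one. For $N\le\infty$, and sequences that vanish at all sufficiently negative indices, define
\begin{align*}
\cK_N(v,\xi)&=\sum_{l\le N}\eta^{-l}\ip{(m_+(\rho z)v)_l}{(m_-(\rho z)\xi)_l}=\sum_{i,k\le N}K_{ik}\ip{v_i}{\xi_k},\\
\cT_N(v,\xi)&=\sum_{l\le N}\eta^{-l}\ip{(m_-(\rho z)v)_l}{(m_-(\rho z)\xi)_l}=\sum_{i,k\le N}T_{ik}\ip{v_i}{\xi_k}.
\end{align*}
Given $u,r_1,\dots,r_N\in Z$, we write
\begin{equation}\label{eq:seq}
\xi_k=r_k-u,\qquad p_k=Cr_k-Cu,\qquad b_k=\tau(Br_k-Bu),\qquad \tilde p_k=p_k-b_k+b_{k-1},
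\end{equation}
where $\xi_k=p_k=b_k=0$ for $k\le0$. The form $\cT_N$ is adapted to monotone operators, and $\cK_N$ is adapted to the preconditioner.

\begin{lemma}\label{lem:T}
The matrix $T$ is symmetric. For $j\ge1$,
$$T_{k,k+j}\le-\theta\lambda^q\eta^{j-k}a_j^-\le0,\qquad \sum_{i\le N}T_{ik}\ge\theta^2\lambda^{2q}\eta^{-k}.$$
Let $N<\infty$ and $\gamma_k:=\sum_{i=1}^NT_{ik}$. Then $\gamma_k\ge\theta^2\lambda^{2q}\eta^{-k}$. If $(r_k,v_k)_{k=1}^N$ lie in the graph of a monotone operator and $v_k=0$ for $k\le0$, then $\cT_N(v,\xi)\ge\sum_{k=1}^N\gamma_k\ip{v_k}{\xi_k}$.
\end{lemma}

\begin{lemma}\label{lem:key}
There are $\theta\in(0,\frac12]$ and $\delta\in(0,1]$, depending only on $\beta$, with the following property. Let Assumptions \ref{as:C} and \ref{as:P}(i) hold with $\tau L\le\delta$, and let $0\le\lambda\le\frac14$. Then, for all $N<\infty$ and all $u,r_1,\dots,r_N\in Z$,
\begin{equation}\label{eq:key}
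\cK_N(\tilde p,\xi)\ge-K\lambda^\alpha\,\cT_N(p,\xi).
\end{equation}
In particular $\cK_N(\tilde p,\xi)\ge0$ when $\lambda=0$.
\end{lemma}
Taking $B=0$ shows that \eqref{eq:key} also holds with $p$ in place of $\tilde p$. From now on $\theta$ and $\delta$ are the constants of this lemma.

\section{Convergence}
\subsection{Sublinear convergence}
Put $\Omega=\sup\{d(u,u'):u,u'\in\dom A\cup\{u_0\}\}$.
\begin{theorem}\label{th:sub}
Let Assumptions \ref{as:C} and \ref{as:P} hold with $\tau L\le\delta$ and $\Omega<\infty$. Run Algorithm \ref{alg} with $\lambda=0$, and let $\bar r_N=\sum_{k=1}^N\gamma_kr_k/\sum_{k=1}^N\gamma_k$. Then, for all $u\in\dom A$ and $w\in Pu$,
$$\ip{w}{\bar r_N-u}\lesssim\frac{\Omega\log(eN)}{\tau N^{1-2\beta/\pi}} .$$
For problem \eqref{eq:sp} with $\phi$ convex-concave, the same bound holds for $\Phi(\bar x_N,y)-\Phi(x,\bar y_N)$, where $\bar r_N=(\bar x_N,\bar y_N)$ and $u=(x,y)$.
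\end{theorem}

\subsection{Linear convergence}
\begin{theorem}\label{th:lin}
There is $c=c(\beta)\in(0,\frac14]$ with the following property. Let Assumptions \ref{as:C} and \ref{as:P} hold with $\tau L\le\delta$ and $\mu>0$, and let $0\in Pu^*$. Run Algorithm \ref{alg} with
$$\lambda=(c/\kappa)^{\pi/(\pi-2\beta)}.$$
Then, for every $N\ge1$,
$$d(r_N,u^*)\le R\,\lambda^{-2}(1-\lambda)^N,$$
where
$$R=\sup_{r\in\dom A}\big\{|\ip{Cu_0-Cu^*}{r-u^*}|+\tau|\ip{Bu_0-Bu^*}{r-u^*}|-\lambda\,d(r,u^*)\big\}.$$
Hence $d(r_N,u^*)\le\varepsilon$ after $O\big(\kappa^{\pi/(\pi-2\beta)}\log(e+\kappa R/\varepsilon)\big)$ iterations.
\end{theorem}

\begin{remark}\label{rem:R}
The quantity $R$ measures the initial error and enters only through a logarithm. It is finite if $\dom A$ is bounded, or if $d(r,u^*)/\|r-u^*\|\to\infty$ as $\|r\|\to\infty$. Lemma \ref{lem:three} gives $R\lesssim\Omega$. If $C$ is linear, Young's inequality gives $R\lesssim d(u_0,u^*)/\lambda$.
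\end{remark}

\subsection{Optimality}
Consider a deterministic method that may query $C$, $C^{-1}$, $P$ and $(C+P)^{-1}$ at arbitrary points and may process the answers in any way. This model covers both splittings $(A,B)=(0,P)$ and $(A,B)=(P,0)$, the latter with $\tau=1$.

\begin{theorem}\label{th:low}
Let $0<\mu\le\frac14$ and $N\ge1$. In every sufficiently large dimension, and for every deterministic method that makes $N$ queries, there are an invertible linear $\beta$-sectorial $C$ and an affine $P$ with a zero $u^*$ such that
$$P-\mu C\ \text{is monotone},\qquad |\ip{P'a}{b}|\le\frac{2}{\cos^2\beta}\|a\|_u\|b\|_u,\qquad d(0,u^*)=1,$$
and the output $\hat u$ of the method satisfies
$$d(\hat u,u^*)\ge\exp\big(-12\,(2\mu)^{\pi/(\pi-2\beta)}N\big).$$
\end{theorem}

For these instances $\kappa\asymp1/\mu$ under either splitting, and $R\lesssim1/\lambda$ when $u_0=0$. So for $\varepsilon\le1/\kappa$ the two bounds agree up to a factor that depends only on $\beta$. The exponent tends to infinity as $\beta\to\pi/2$. Hence no bound that is polynomial in $\kappa$ alone can hold for all monotone preconditioners.

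\section{Connections to existing algorithms}
Line 3 of Algorithm \ref{alg} applies $(M+\tau P)^{-1}$ with $M=C-\tau B$, which is the first preconditioner of \cite{ZWZ}. The difference lies in the point to which it is applied.

Formally set $\beta=0$, $\lambda=0$ and $\theta=1$. Then $w_n=1$ and line 5 becomes $s_{k+1}=s_k-v_k$. For $B=0$ this is the Bregman proximal point method \cite{Eck}. For $C=I$ it is the forward-reflected-backward method \cite{MT}, from which we take the term $Br_k-Br_{k-1}$. Asymmetry lowers the order of summation from $1$ to $1-2\beta/\pi$.

When $C$ is well conditioned in a known metric, a projection in that metric may be faster than Algorithm \ref{alg}. Theorem \ref{th:low} shows that this cannot happen uniformly over the class. Algorithm \ref{alg} stores all past residuals. Its correction is a convolution, so $N$ steps cost $O(N\log^2N)$ vector operations by the technique of \cite{HLS}.

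\section{Conclusions}
Nonlinear asymmetric preconditioners admit a convergence theory that is as independent of the ambient metric as the Bregman theory. The price is the exponent $\pi/(\pi-2\beta)$ in place of $1$, and this price is unavoidable. We have not optimized the constants $\theta,\delta,c$. We do not know whether the logarithm in Theorem \ref{th:sub} is needed, and we make no claim for nonmonotone $P$.

\appendix
\section*{Appendices}

\section{A continuous inequality and the proof of Lemma \ref{lem:three}}
Fix $u\in Z$ and points $r_k\in Z$, $k\in\mathbb Z$, with $r_k=u$ for all but finitely many $k$. We use the notation \eqref{eq:seq} for all $k\in\mathbb Z$, and we put $\xi(t)=\xi_{\lfloor t\rfloor}$. For $F\in\{C,B/L\}$ let
$$\bar F\xi=F(u+\xi)-Fu,\qquad[\xi,\xi']_F=\ip{\bar F\xi}{\xi'}-\ip{\bar F\xi'}{\xi},\qquad c_F(s)=\int_{\mathbb R}\ip{\bar F\xi(t)}{\xi(t-s)}\,dt,$$
$$E_F(s)=2c_F(0)-c_F(s)-c_F(-s),\qquad O_F(s)=c_F(s)-c_F(-s)=\int_{\mathbb R}[\xi(t),\xi(t-s)]_F\,dt.$$
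These functions of $s$ are continuous and affine between consecutive integers. By Assumption \ref{as:P}(i), $|\ip{Fr-Fr'}{r-r'}|\le d(r,r')$. Therefore
$$|E_F(s)|\le E(s):=E_C(s)=\int_{\mathbb R} d\big(u+\xi(t),u+\xi(t-s)\big)\,dt .$$
Define
$$J(s)=\frac{\sin\beta}{\pi}\int_0^\infty\frac{ye^{-y}\,dy}{s^2-2sy\cos\beta+y^2},$$
and let $J_e$ and $J_o$ be its even and odd parts. The function $J$ is a mixture of Cauchy densities with center $y\cos\beta$ and scale $y\sin\beta$. So it is a probability density with Fourier transform $(1+|\omega|\sin\beta+i\omega\cos\beta)^{-1}$. The denominator in the integral is at least $s^2\sin^2\beta$, and $\int_0^\infty ye^{-y}dy=1$. Hence
\begin{equation}\label{eq:J}
J(s)=\frac{\sin\beta}{\pi s^2}+O(|s|^{-3})\ \ (|s|\ge1),\qquad J_o>0\ \text{on }(0,\infty),\qquad\int_0^\infty sJ_o(s)\,ds=\frac{\cos\beta}2 .
\end{equation}
The last identity follows by differentiating the imaginary part of the Fourier transform at $0$.

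\begin{lemma}\label{lem:cont}
We have $\big|\int_0^\infty J_oO_C\,ds\big|\le\int_0^\infty J_eE\,ds$.
\end{lemma}
\begin{proof}
Let $X=J*\xi$. By the Fourier transform, $X\in H^1(\mathbb R)$ and $\xi-X=\sin\beta\,|\partial_t|X+\cos\beta\,\partial_tX$. Let $X(t,y)$ be the Poisson extension of $X$ to $y>0$, so that $X_y=-|\partial_t|X$ and $X_{yy}=-X_{tt}$. It takes values in the polytope $\operatorname{conv}\{\xi_k\}$. This polytope contains $0$, and $\bar C$ has a bounded derivative on it. The function
$$\Theta(y)=\int_{\mathbb R}\ip{\bar CX}{\cos\beta\,X_t-\sin\beta\,X_y}\,dt$$
is continuous on $[0,\infty)$ and tends to $0$ at infinity. Differentiate in $y$, use $X_{yy}=-X_{tt}$, and integrate by parts in $t$. With $C'$ and the seminorm evaluated at $u+X$, we get
$$\Theta'(y)=\int_{\mathbb R}\Big\{\cos\beta\big(\ip{C'X_y}{X_t}-\ip{C'X_t}{X_y}\big)-\sin\beta\big(\|X_t\|_{u+X}^2+\|X_y\|_{u+X}^2\big)\Big\}dt .$$
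This is nonpositive by Assumption \ref{as:C}, so $\Theta(0)\ge0$. Since $C$ is monotone,
$$0\le\Theta(0)=\int\ip{\bar CX}{\xi-X}\,dt\le\int\ip{\bar C\xi}{\xi-X}\,dt=\int_0^\infty(J_eE-J_oO_C)\,ds .$$
Reversing time changes the sign of $O_C$ and preserves $E$, which gives the other bound.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:three}.}
Take $u=u_3$, $r_1=u_1$, $r_2=u_2$, and $r_k=u$ for all other $k$. Let $\Sigma$ be the sum of the three distances. Then $E\le2\Sigma$, and $O_C(s)=[\xi_2,\xi_1]_C\max\{0,1-|s-1|\}$ for $s\ge0$. Since $J_o>0$, Lemma \ref{lem:cont} gives $|[\xi_1,\xi_2]_C|\lesssim\Sigma$.

The map $C+B/(2L)$ is sectorial with angle $\arctan(2\tan\beta+1)$, and its distance is at most $\frac32d$. Applying the same argument to it and subtracting gives $|[\xi_1,\xi_2]_{B/L}|\lesssim\Sigma$. The lemma now follows from the identity
\begin{equation}\label{eq:pol}
2\ip{\bar F\xi}{\xi'}=\ip{\bar F\xi}{\xi}+\ip{\bar F\xi'}{\xi'}-\ip{\bar F\xi-\bar F\xi'}{\xi-\xi'}+[\xi,\xi']_F .
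\end{equation}
\hfill$\square$

We record two consequences. We have
$$[\xi,\xi']_F+[\xi',\xi'']_F+[\xi'',\xi]_F=\ip{\bar F\xi-\bar F\xi''}{\xi'-\xi''}-\ip{\bar F\xi'-\bar F\xi''}{\xi-\xi''}.$$
Apply Lemma \ref{lem:three} to the triples $(\xi(t),\xi(t-s),0)$ and $(\xi(t),\xi(t-s),\xi(t-2s))$, and integrate in $t$. This gives
\begin{equation}\label{eq:dbl}
|O_F(s)|\lesssim c_C(0)+E(s),\qquad|2O_F(s)-O_F(2s)|\lesssim E(s)+E(2s).
\end{equation}

\section{Proof of Lemma \ref{lem:T}}
Put $\zeta=\eta^3$. With $j=|i-k|$, the definitions give
\begin{equation}\label{eq:K}
K_{ik}=\eta^{j-\min(i,k)}\sum_{l=\max(i,k)}^{N}\zeta^{l-\max(i,k)}m^+_{l-i}\,m^-_{l-k},
\end{equation}
and $T_{ik}$ is given by the same formula with $m^-$ in place of $m^+$. Since $a^-$ is decreasing,
$$T_{k,k+j}=\eta^{j-k}\Big(-a_j^-+\sum_{n=1}^{N-k-j}\zeta^na_n^-a^-_{n+j}\Big)\le-\eta^{j-k}a_j^-\,m_-(\zeta).$$
Also
$$\sum_{i\le N}T_{ik}=m_-(\rho)\,\eta^{-k}\sum_{n=0}^{N-k}\eta^nm_n^-\ge\eta^{-k}m_-(\rho)\,m_-(\eta).$$
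The first two claims follow from $m_-(t)\ge\theta(1-t)^q$. Dropping the nonpositive entries with $i\le0$ gives the bound on $\gamma_k$. The last claim follows from
\begin{equation}\label{eq:lap}
\cT_N(v,\xi)=\sum_{k=1}^N\gamma_k\ip{v_k}{\xi_k}+\sum_{1\le i<k\le N}|T_{ik}|\ip{v_i-v_k}{\xi_i-\xi_k}.
\end{equation}
\hfill$\square$

\section{Proof of Lemma \ref{lem:key}}
\textbf{Step 1: $\lambda=0$, $N=\infty$, finitely supported sequences.}
The constants in this step do not depend on $\theta\in(0,\frac12]$. Put
$$\cS=\sum_{j\ge1}j^{-2-\alpha}E(j),\qquad\Delta_F(s)=O_F(s)-sO_F(1).$$
The function $\Delta_F$ vanishes on $[0,1]$ and grows at most linearly. So $I=\int_1^\infty|\Delta_F(s)|s^{-2-\alpha}ds$ is finite. By \eqref{eq:dbl},
$$I=2^{-1-\alpha}\int_{1/2}^\infty|\Delta_F(2s)|\,s^{-2-\alpha}ds\le2^{-\alpha}I+K\cS,$$
and hence $I\lesssim\cS$. Since $\Delta_F$ is affine on each interval $[j,j+1]$, it follows that
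\begin{equation}\label{eq:rem}
\sum_{j\ge1}j^{-3}\big(|E_F(j)|+|\Delta_F(j)|\big)\lesssim\cS .
\end{equation}
Insert $O_C(s)=sO_C(1)+\Delta_C(s)$ in Lemma \ref{lem:cont}. Using \eqref{eq:J}, the bound on $I$, and the fact that $E$ interpolates its integer values, we get
\begin{equation}\label{eq:sharp}
\frac{\cos\beta}{2}|O_C(1)|\le\frac{\sin\beta}{\pi}\sum_{j\ge1}\frac{E(j)}{j^2}+K\cS .
\end{equation}

For any summable sequence $(h_j)_{j\in\mathbb Z}$ with sum zero,
\begin{equation}\label{eq:h}
\sum_jh_jc_F(j)=\sum_{j\ge1}\Big\{-\frac{h_j+h_{-j}}2E_F(j)+\frac{h_j-h_{-j}}2\big(jO_F(1)+\Delta_F(j)\big)\Big\}.
\end{equation}
Now $\cK_\infty(p,\xi)=\sum_jh_jc_C(j)$ with $h_j=\sum_nm_n^+m^-_{n+j}=\theta h_j'+(1-\theta)h_j''$. Here $h'$ and $h''$ come from the two terms of $m_-$, and both have sum zero. We use Gauss's formula
$$\sum_n\binom an\binom b{n+j}=\frac{\Gamma(a+b+1)}{\Gamma(a+j+1)\Gamma(b-j+1)}\qquad(a+b>-1)$$
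and the reflection formula. They give
$$h_j'=-\frac{\sin\beta}{\pi}\Big(\frac1{j-q}-\frac1{j+1-q}\Big),\qquad h''_{j}=-\frac{\Gamma(3-2q)\sin\beta}{\pi}\,\frac{\Gamma(|j|-1+q)}{\Gamma(|j|+2-q)},$$
where the second formula is for $j\ne0$.

Thus $h_j'=-\sin\beta/(\pi j^2)+O(|j|^{-3})$. Summation by parts gives
$$\sum_{j\ge1}j(h'_j-h'_{-j})=-\frac{\sin\beta}{\pi}\lim_{n\to\infty}\sum_{|j|\le n}\frac1{j-q}=\sin\beta\cot(\pi q)=\cos\beta .$$
By \eqref{eq:h}, \eqref{eq:rem} and \eqref{eq:sharp},
$$\sum_jh'_jc_C(j)\ge\frac{\sin\beta}{\pi}\sum_{j\ge1}\frac{E(j)}{j^2}+\frac{\cos\beta}2O_C(1)-K\cS\ge-K'\cS .$$
The sequence $h''$ is even, and $-h_j''\asymp|j|^{-2-\alpha}$ for $j\ne0$. Hence $\sum_jh_j''c_C(j)\ge\cS/K$.

Finally,
$$\cK_\infty((1-z)b,\xi)=\tau L\sum_j(h_j-h_{j+1})\,c_{B/L}(j).$$
The sequence $h_j-h_{j+1}$ is $O((1+|j|)^{-3})$. It has sum zero, and its first moment is $\sum_jh_j=0$. By \eqref{eq:h} and \eqref{eq:rem}, this term is $O(\tau L\cS)$. Altogether
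$$\cK_\infty(\tilde p,\xi)\ge\big((1-\theta)/K-K'\theta-K''\tau L\big)\cS .$$
We fix $\theta$ and $\delta$ so small that the bracket is nonnegative whenever $\tau L\le\delta$.

\medskip\noindent
\textbf{Step 2: from $N=\infty$ to finite $N$.}
Fix $\lambda\in[0,\frac14]$, and suppose that \eqref{eq:key} holds for $N=\infty$ and all finitely supported sequences. Given $\xi_1,\dots,\xi_N$, extend the sequence by
$$\xi_l=\sum_{n\ge1}\rho^na_n^-\xi_{l-n}\qquad(l>N).$$
The new terms lie in $\operatorname{conv}\{0,\xi_1,\dots,\xi_N\}$. So $r_l=u+\xi_l\in Z$, and $\|p_l\|+\|b_l\|$ is at most a fixed multiple of $\|\xi_l\|$. By construction $(m_-(\rho z)\xi)_l=0$ for $l>N$. Hence $\cK_\infty(\tilde p,\xi)=\cK_N(\tilde p,\xi)$ and $\cT_\infty(p,\xi)=\cT_N(p,\xi)$.

In the unit disc $|m_-(z)|\ge\theta|1-z|^q$. Since $q<\frac12$, the coefficients of $1/m_-$ are square summable, and therefore $(\rho^{-l}\xi_l)\in\ell^2$. Both forms are continuous for the norm $(\sum_l\eta^{-l}\|\xi_l\|^2)^{1/2}$, because $m^\pm\in\ell^1$. Truncating the extended sequence and passing to the limit gives \eqref{eq:key} for $N$.

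In particular, the lemma is proved for $\lambda=0$. It remains to treat $\lambda>0$, $N=\infty$ and finitely supported sequences, which we now assume.

\medskip\noindent
\textbf{Step 3: a bound for small matrices.}
Let $\omega_j=\lambda\eta^jj^{-1}(1+\lambda j)^{-q}$ for $j\ge1$. Call a matrix $(D_{ik})_{i,k\in\mathbb Z}$ \emph{small} if
\begin{itemize}
\item $D_{i+1,k+1}=\eta^{-1}D_{ik}$;
\item $|D_{ik}|\lesssim\eta^{-\min(i,k)}\omega_{|i-k|}$ for $i\ne k$;
\item its $k$th row sum and $k$th column sum are $O(\lambda\eta^{-k})$.
\end{itemize}
We claim that, for small $D$ and $F\in\{C,B/L\}$,
\begin{equation}\label{eq:small}
\Big|\sum_{i,k}D_{ik}\ip{\bar F\xi_i}{\xi_k}\Big|\lesssim\lambda^\alpha\,\cT_\infty(p,\xi).
\end{equation}
For $j\ge1$ put
$$e_0=\sum_k\eta^{-k}d(r_k,u),\qquad e_j=\sum_k\eta^{-k}d(r_k,r_{k+j}),\qquad o_j=\sum_k\eta^{-k}[\xi_{k+j},\xi_k]_F .$$
By \eqref{eq:pol}, the left side of \eqref{eq:small} is $\lesssim\lambda e_0+\sum_{j\ge1}\omega_j(e_j+|o_j|)$.

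To bound $o_j$, apply \eqref{eq:dbl} to each truncated sequence $(\xi_k1_{k\ge t})_k$, and sum over $t\in\mathbb Z$ with the weights $\lambda\eta^{-t}$. Note that $\lambda\sum_{t\le k}\eta^{-t}=\eta^{-k}$. We obtain piecewise affine functions with $\tilde O(j)=o_j$ and $\tilde E(j)=e_j+(1-\eta^j)e_0$ for $j\ge1$, which satisfy
$$|\tilde O(s)|\lesssim e_0+\tilde E(s),\qquad|\tilde O(s)|\le\tfrac12|\tilde O(2s)|+K\big(\tilde E(s)+\tilde E(2s)\big).$$
Let $n=\lceil1/\lambda\rceil$. Integrate the second inequality against $ds/s$ over $[1,n]$, absorb the part of the right side that lies over $[2,n]$, and use the first inequality on $[n,2n]$. Since $1-\eta^j\le\lambda j$, this gives
$$\sum_{j<n}\frac{|o_j|}j\lesssim\int_1^n|\tilde O(s)|\frac{ds}s\lesssim e_0+\int_1^{2n}\tilde E(s)\frac{ds}s\lesssim e_0+\sum_{j\le2n}\frac{e_j}j .$$
For $j\le2n$ we have $\omega_j\asymp\lambda/j$. For $j\ge n$ we use $|o_j|\lesssim e_0+e_j$ and $\sum_{j\ge n}\omega_j\le\lambda$. So the left side of \eqref{eq:small} is
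$$\lesssim\lambda e_0+\sum_{j\ge1}\omega_je_j\le\lambda^\alpha\Big(\lambda^{2q}e_0+\sum_{j\ge1}\lambda^q\eta^jj^{-1-q}e_j\Big).$$
The bracket is $\lesssim\cT_\infty(p,\xi)$. This follows from Lemma \ref{lem:T}, from $a_j^-\asymp j^{-1-q}$, and from the identity \eqref{eq:lap} written over the index set $\mathbb Z$. The claim is proved.

\medskip\noindent
\textbf{Step 4: the weighted inequality.}
Fix $t\in\mathbb Z$. Apply the case $\lambda=0$ to the points $r_{t+1},\dots,r_{N}$ with base point $r_t$. The sequences \eqref{eq:seq} become $\xi_k-\xi_t$ and $\tilde p_k-p_t$ for $k>t$. Sum these inequalities over $N>t$ with the weights $(1-\zeta)\zeta^{N-t}$. We get
$$\sum_{i,k>t}G_{i-t,k-t}\ip{\tilde p_i-p_t}{\xi_k-\xi_t}\ge0,\qquad G_{ik}:=\sum_{l\ge\max(i,k)}\zeta^lm^+_{l-i}m^-_{l-k}\quad(i,k\ge1).$$
Multiply by $\varsigma\eta^{-t}$, where $\varsigma=\eta^{-4}-1\lesssim\lambda$, and sum over $t$. Call the result $H$, so that $H\ge0$.

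Since $\varsigma\sum_{t<m}\eta^{-4t}=\eta^{-4m}$, formula \eqref{eq:K} shows that the terms $\ip{\tilde p_i}{\xi_k}$ of the expansion add up to $\sum_{i,k}\eta^{2|i-k|}K_{ik}\ip{\tilde p_i}{\xi_k}$. Let a dot denote summation over an index of $G$, and let $j=|i-k|$. Then
$$\cK_\infty(\tilde p,\xi)-H=\sum_{i,k}D_{ik}\ip{\tilde p_i}{\xi_k}+\sum_{i,k}D'_{ik}\ip{p_i}{\xi_k},$$
where
$$D_{ik}=(1-\eta^{2j})K_{ik}+1_{i>k}\,\varsigma\eta^{-k}G_{j\bullet},\qquad D'_{ik}=\varsigma\eta^{-i}\big(1_{k>i}G_{\bullet j}-1_{k=i}G_{\bullet\bullet}\big).$$
Substituting $\tilde p_i=p_i-b_i+b_{i-1}$ gives
\begin{equation}\label{eq:split}
\cK_\infty(\tilde p,\xi)\ge\sum_{i,k}(D_{ik}+D'_{ik})\ip{p_i}{\xi_k}-\sum_{i,k}(D_{ik}-D_{i+1,k})\ip{b_i}{\xi_k}.
\end{equation}
By \eqref{eq:small} and $\tau L\le1$, it suffices to show that the two matrices in \eqref{eq:split} are small. The shift property is clear.

\emph{Entries.} Let $\sigma_n^\pm=\sum_{i<n}m_i^\pm$ for $n\ge1$. The binomial formula gives
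\begin{equation}\label{eq:coef}
a_n^+\asymp n^{-2+q},\qquad a_n^-\asymp n^{-1-q},\qquad\sigma_n^+\asymp n^{-1+q},\qquad\sigma_n^-\asymp n^{-q}.
\end{equation}
It also shows that each of these four sequences $(f_n)$ satisfies $0\le f_n-f_{n+1}\le2f_n/n$. Hence
$$0\le f_j-\zeta^nf_{j+n}\le f_j\min\{1,3n(\lambda+1/j)\}.$$
With $q_+=1-q$ and $q_-=q$, it follows that
$$0\le\sum_{n\ge0}\zeta^nm_n^\pm f_{j+n}=\sum_{n\ge1}a_n^\pm(f_j-\zeta^nf_{j+n})\lesssim f_j\,(\lambda+1/j)^{q_\pm}.$$
We apply this to \eqref{eq:K} with $f=a^\mp$. We also apply it to $G_{j\bullet}=\zeta^j\sum_n\zeta^nm_n^+\sigma^-_{j+n}$ and to $G_{\bullet j}=\zeta^j\sum_n\zeta^nm_n^-\sigma^+_{j+n}$. For $j\ge1$ this yields
$$|K_{ik}|\lesssim\eta^{j-\min(i,k)}j^{-2}(1+\lambda j)^{1-q},\qquad|G_{j\bullet}|+|G_{\bullet j}|\lesssim\eta^{3j}j^{-1}(1+\lambda j)^{1-q}.$$
Now $1-\eta^{2j}\lesssim\lambda j/(1+\lambda j)$ and $\eta^{2j}(1+\lambda j)\le1$. So the off-diagonal entries of $D$ and $D'$ are $O(\eta^{-\min(i,k)}\omega_j)$. Since $D_{kk}=0$ and $\omega_{j+1}\asymp\omega_j$, the same bound holds for $D_{ik}-D_{i+1,k}$.

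\emph{Row and column sums.} The matrix $(K_{ik}-D_{ik}-D'_{ik})$ represents $H$ when $\tilde p=p$. That form involves only the differences $p_i-p_t$ and $\xi_k-\xi_t$, so its row and column sums vanish. The row and column sums of $D+D'$ are therefore those of $(K_{ik})$, namely $\eta^{-k}m_+(\eta)m_-(\rho)$ and $\eta^{-k}m_+(\rho)m_-(\eta)$. Both are $O(\lambda\eta^{-k})$.

The column sums of $D_{ik}-D_{i+1,k}$ vanish. Its $i$th row sum is $(1-\eta^{-1})\sum_kD_{ik}$, which is $O(\lambda\eta^{-i})$ because $\sum_j\omega_j\le1$.

Both matrices are small, so \eqref{eq:key} holds for $N=\infty$. Step 2 completes the proof. \hfill$\square$

\section{Proofs of Theorems \ref{th:sub} and \ref{th:lin}}
Fix $u\in Z$ and use \eqref{eq:seq} for the iterates, with $v_k=0$ for $k\le0$. Put $\bar p=Cu_0-Cu$ and $\bar b=\tau(Bu_0-Bu)$. Lines 4 and 5 of Algorithm \ref{alg} say that, for $k\ge1$,
$$\tilde p_k+\nu p_k+\Big(\frac{m_-(\rho z)}{m_+(\rho z)}(v-\nu p)\Big)_k=\chi_k:=\epsilon_k\bar p-1_{k=1}\bar b,\qquad\epsilon_k=1-\nu\theta\sum_{n=1}^{k-1}w_n\rho^n .$$
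Set $\chi_k=0$ for $k\le0$. Apply $m_+(\rho z)$, pair with $\eta^{-l}(m_-(\rho z)\xi)_l$, and sum over $l\le N$. This gives
\begin{equation}\label{eq:master}
\cK_N(\tilde p,\xi)+\nu\cK_N(p,\xi)+\cT_N(v-\nu p,\xi)=\cK_N(\chi,\xi).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{th:sub}.}
Here $\nu=0$, $\epsilon_k=1$, and $P$ is monotone. Let $u\in\dom A$. By Lemmas \ref{lem:T} and \ref{lem:key} and by \eqref{eq:master},
$$\sum_{k=1}^N\gamma_k\ip{v_k}{\xi_k}\le\sum_{k=1}^N\gamma'_k\ip{\bar p}{\xi_k}-\sum_{k=1}^NK_{1k}\ip{\bar b}{\xi_k},\qquad\gamma_k'=\sum_{l=k}^Nm^-_{l-k}\sigma_l^+ .$$
We have $\gamma_k'\ge0$, because $\sigma^+$ is positive and decreasing. By \eqref{eq:coef},
$$\sum_{k=1}^N\gamma_k'=\sum_{l=1}^N\sigma_l^+\sigma_l^-\lesssim\log(eN),\qquad\sum_{k=1}^N\gamma_k=\sum_{l=1}^N(\sigma_l^-)^2\asymp N^\alpha .$$
Moreover $\sum_k|K_{1k}|\le\|m^+\|_1\|m^-\|_1=4$. By Lemma \ref{lem:three}, $|\ip{\bar p}{\xi_k}|+|\ip{\bar b}{\xi_k}|\lesssim\Omega$. So the $\gamma$-weighted average of $\ip{v_k}{r_k-u}$ is $\lesssim\Omega N^{-\alpha}\log(eN)$.

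The first claim follows from $\tau\ip{w}{r_k-u}\le\ip{v_k}{r_k-u}$. For the second, write $r_k=(x_k,y_k)$. Convexity gives $\tau(\Phi(x_k,y)-\Phi(x,y_k))\le\ip{v_k}{r_k-u}$, and Jensen's inequality finishes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:lin}.}
Take $u=u^*$ and write $d_k=d(r_k,u^*)$. We have $\lambda\le\lambda^\alpha=c/\kappa\le\frac14$, and so $\nu\le4\lambda^\alpha/\theta$.

The operator $\tau P-\tau\mu(C-Cu^*)$ is monotone and has the zero $u^*$. Hence Lemma \ref{lem:T} gives $\cT_N(v-\tau\mu p,\xi)\ge0$. Applied to $C-Cu^*$, it gives
$$\cT_N(p,\xi)\ge\theta^2\lambda^{2q}\sum_{k=1}^N\eta^{-k}d_k .$$
Apply Lemma \ref{lem:key} to the first two terms of \eqref{eq:master}. We obtain
$$(\tau\mu-K\lambda^\alpha)\,\cT_N(p,\xi)\le\cK_N(\chi,\xi).$$
Choose $c\le\frac14$ with $c\,(K+16\theta^{-2})\le1$. Then $\tau\mu-K\lambda^\alpha\ge16\theta^{-2}\lambda^\alpha$, and therefore
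\begin{equation}\label{eq:fin}
16\lambda\sum_{k=1}^N\eta^{-k}d_k\le\cK_N(\chi,\xi).
\end{equation}

By \eqref{eq:par}, $\nu\theta\sum_{n\ge1}w_n\rho^n=1$. Since $w_n$ is decreasing, $0\le\epsilon_i\le\rho^{i-1}$. By \eqref{eq:K},
$$\rho^{i-1}|K_{ik}|\le\eta^{k-2}\sum_l|m^+_{l-i}||m^-_{l-k}| .$$
Summing over $i$ gives $\sum_i\rho^{i-1}|K_{ik}|\le4\eta^{k-2}\le8\eta^k$. By the definition of $R$, which is nonnegative,
$$\cK_N(\chi,\xi)\le8\sum_{k=1}^N\eta^k\big(|\ip{\bar p}{\xi_k}|+|\ip{\bar b}{\xi_k}|\big)\le\frac{8R}\lambda+8\lambda\sum_{k=1}^Nd_k .$$
Together with \eqref{eq:fin}, this yields $\sum_{k=1}^N\eta^{-k}d_k\le R\lambda^{-2}$. \hfill$\square$

\section{Proof of Theorem \ref{th:low}}
\textbf{Step 1: rational functions.}
Let $Y(z)=(\mu-z)/(\mu+1-z)$, and let $\mathcal U$ be the domain in the Riemann sphere on which $|\arg Y|<\alpha\pi/2$. The map $\Psi=Y^{1/\alpha}$ sends $\mathcal U$ conformally onto the right half-plane. The boundary $\partial\mathcal U$ consists of the two circular arcs from which the segment $[\mu,\mu+1]$ is seen at the angle $\alpha\pi/2=\pi/2-\beta$. Therefore
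\begin{equation}\label{eq:geo}
|z-\mu|\le1/\cos\beta,\qquad|\arg(z-\mu)|\le\pi/2+\beta\qquad(z\in\partial\mathcal U,\ z\ne\mu).
\end{equation}
The points $0,-1,\infty$ lie in $\mathcal U$, with $0<\Psi(0)\le\mu^{1/\alpha}$ and $\Psi(-1),\Psi(\infty)\ge2^{-1/\alpha}$.

Let $\mathcal R_k$ be the real span of the functions $(1+z)^j$ with $|j|\le k$. For $\varphi\in\mathcal R_N$, the function
$$\varphi\cdot\Big(\frac{\Psi-\Psi(-1)}{\Psi+\Psi(-1)}\cdot\frac{\Psi-\Psi(\infty)}{\Psi+\Psi(\infty)}\Big)^N$$
is holomorphic in $\mathcal U$ and continuous up to the boundary, where its modulus is $|\varphi|$. Let $\varpi$ be the harmonic measure of $\mathcal U$ at $0$, and let $t=(2\mu)^{1/\alpha}\le\frac12$. By subharmonicity,
\begin{equation}\label{eq:rat}
\int|\varphi|^2d\varpi\ge\Big(\frac{1-t}{1+t}\Big)^{4N}\ge e^{-12tN}\qquad\text{for all }\varphi\in\mathcal R_N\text{ with }\varphi(0)=1 .
\end{equation}
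The functions $|\varphi|^2$ span a finite-dimensional space. By Carath\'eodory's theorem, we may replace $\varpi$ in \eqref{eq:rat} by a probability measure $\sum_{j=1}^n\varpi_j\delta_{z_j}$ on $\partial\mathcal U$.

\medskip\noindent
\textbf{Step 2: a diagonal instance.}
Regard $\mathbb C^n$ as a real Hilbert space, and put
$$\mathsf Z=\operatorname{diag}(z_j),\quad C_0=\operatorname{diag}\big(1-i\operatorname{sgn}(\operatorname{Im}z_j)\tan\beta\big),\quad u^\circ=(\sqrt{\varpi_j})_j,\quad P_0u=C_0\mathsf Z(u-u^\circ).$$
Then $C_0$ is $\beta$-sectorial and $d(u,u')=\|u-u'\|^2$. By \eqref{eq:geo}, $P_0-\mu C_0$ is monotone and $\|P_0'\|\le2/\cos^2\beta$. The nested real subspaces
$$V_k=\{\varphi(\mathsf Z)u^\circ:\varphi\in\mathcal R_k,\ \varphi(0)=0\}$$
satisfy $V_0=\{0\}$, $P_0V_k\subset C_0V_{k+1}$ and $(C_0+P_0)^{-1}C_0V_k\subset V_{k+1}$. Indeed, $z(\varphi-1)$ and $(\varphi+z)/(1+z)$ belong to $\mathcal R_{k+1}$ and vanish at $0$. By \eqref{eq:rat}, $d(u,u^\circ)\ge e^{-12tN}$ for all $u\in V_N$.

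\medskip\noindent
\textbf{Step 3: a change of variables.}
Choose a real basis $(f_i)_{i=1}^{2n}$ such that each $V_k$ is spanned by an initial segment and $\ip{C_0f_i}{f_j}=0$ for $i<j$. One-sided Gram--Schmidt elimination produces such a basis, because the form $\ip{C_0\,\cdot}{\cdot}$ is nondegenerate on every subspace. Let $S:\mathbb R^{2n}\to\mathbb C^n$ have the columns $f_i$, and put
$$C_1=S^*C_0S,\qquad P_1=S^*P_0(S\,\cdot),\qquad W_k=S^{-1}V_k .$$
The hypotheses and the distance $d$ are unchanged. The $W_k$ are initial coordinate subspaces and $C_1$ is upper triangular, so $C_1W_k=W_k$. Consequently each of $C_1$, $C_1^{-1}$, $P_1$ and $(C_1+P_1)^{-1}$ maps $W_{k-1}$ into $W_k$.

\medskip\noindent
\textbf{Step 4: a resisting oracle.}
Let the dimension be at least $2n+N+1$. For an isometry $U$ from $\mathbb R^{2n}$ into this space, put
$$C=UC_1U^*+(I-UU^*),\qquad Pu=UP_1(U^*u)+(I-UU^*)u,\qquad u^*=US^{-1}u^\circ .$$
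This instance satisfies the hypotheses of the theorem.

We choose $U$ while the method runs. When the $k$th query arrives, only the columns that correspond to $W_{k-1}$ have been fixed. We require all the remaining columns to be orthogonal to the first $k$ queries, and then we fix those that correspond to $W_k$. The image of the query under $U^*$ lies in $W_{k-1}$. By Step 3, the answer depends only on the columns fixed so far.

Treating the output as query number $N+1$ gives $U^*\hat u\in W_N$. Hence $d(\hat u,u^*)\ge e^{-12tN}$ by Step 2. \hfill$\square$

\end{document}
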